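# How Fast Can the Stepsize Decay in Nonconvex Robust Synchronization of Rotations?

Claude

*Autonomous unpublished manuscript*

## Abstract

The manifold subgradient method for robust synchronization of rotations uses stepsizes $\mu_0\rho^k$, and it stalls if $\rho$ is too small. We show that the admissible values of $\rho$ are governed by the diameter of the inlier graph. Consider $n$ rotations in $\mathrm{SO}(d)$ with observation ratio $q$, inlier ratio $p$ and uniform outliers. Assume $p^2qn\ge\log^3n$ and $\mu_0\le1/(nq\log^3n)$, and put $D=\lceil\log n/\log(npq)\rceil$. If the initial error of each rotation is at most a fixed fraction of one step length, the method converges linearly with high probability whenever $1-\rho\le cD^{-3/2}$. The best previous guarantee had $1-\rho=pq/16$.

For fixed $D\ge2$, away from the densities at which $D$ jumps, we prove matching results for worst-case initial points. On $\mathrm{SO}(2)$ the threshold is *exactly* $\rho=2^{-1/D}$. On $\mathrm{SO}(d)$ with $d\ge3$, the exponent $3/2$ is *optimal*: if $1-\rho\ge CD^{-3/2}$, the method fails from initial points whose error is an arbitrarily small fixed fraction of one step length.

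## 1. Introduction

Structure from motion, sensor network localization and cryo-electron microscopy all require estimating orientations from unreliable pairwise comparisons. In the standard model [11, 9, 10], the unknowns are $X_1^*,\dots,X_n^*\in\mathrm{SO}(d)$. Each pair $i<j$ belongs to the observed set $\mathcal E$ independently with probability $q$, and in that case we see

$$
Y_{ij}=\begin{cases}X_i^{*T}X_j^*,&\text{with probability }p,\\ O_{ij},&\text{with probability }1-p,\end{cases}\tag{1}
$$

where the outliers $O_{ij}$ are independent and uniform on $\mathrm{SO}(d)$.

Liu, Deng, Li, Chen and So [9] minimize the unsquared residuals by a manifold subgradient method, ManSGM, with stepsizes $\mu_0\rho^k$. Their analysis follows the condition-number approach of Goffin [6] and its nonconvex extensions [4, 7], and it allows only $1-\rho=O(1/n)$. Their experiments, however, succeed with much faster decay and report early termination for $\rho<0.7$. The strongest later guarantee we know for this method is that of Liu, Li and So [10], who obtain $\rho=1-pq/16$ when $p^7q^2=\Omega(\log n/n)$. This leaves open which feature of the problem limits $\rho$.

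For $d=2$, the local dynamics is a variant, with shrinking steps, of the *diffusion game* on graphs [5, 8]. Carlotti and Herrman [3] bound the fluctuations of that game by an ordering argument, and they show that waves on trees can focus on a single vertex. Both ideas have counterparts in our treatment of $d=2$.

**Our main results** The limiting feature is the diameter $D$ of the inlier graph. Under the assumptions of Section 2, a properly initialized ManSGM converges at the rate $1-cD^{-3/2}$. For fixed $D$ and worst-case initial points near the truth, we show that this order is optimal for every $d\ge3$. For planar rotations we find the exact threshold $2^{-1/D}\approx1-(\log2)/D$. Thus planar and spatial rotations obey *different power laws*.

## 2. Problem Formulation and Algorithm

Write $|\cdot|$ for the Frobenius norm and put $Y_{ji}=Y_{ij}^T$. The formulation of [9] is

$$
\underset{X\in\mathrm{SO}(d)^n}{\text{minimize}}\quad f(X):=\sum_{\{i,j\}\in\mathcal E}|X_i^TX_j-Y_{ij}|.\tag{2}
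$$

ManSGM picks a Euclidean subgradient $(G_1^k,\dots,G_n^k)$ of $f$ at $X^k$ and sets

$$
X_i^{k+1}=\mathrm{qf}\big(X_i^k-\mu_0\rho^k\,\mathcal P_{X_i^k}(G_i^k)\big).\tag{3}
$$

Here $\mathcal P_X(B)=X\,\mathrm{skew}(X^TB)$, $\mathrm{skew}(B)=(B-B^T)/2$, and qf is the Q-factor of the QR factorization with positive diagonal. All our results hold for every choice of subgradients. We measure the error by

$$
\mathrm{dist}_\infty(X,X^*)=\min_{Q\in\mathrm{SO}(d)}\max_i|X_i-QX_i^*|.
$$

The uncorrupted observations form the *inlier graph*, which has law $\mathcal G(n,pq)$. Put

$$
\Delta=npq,\qquad D=\Big\lceil\frac{\log n}{\log\Delta}\Big\rceil,\qquad s=\Delta\mu_0 .
$$

The quantity $s$ is the length of the first step of a vertex whose inliers all pull in one direction. Throughout, $d\ge2$ is fixed, $n$ is sufficiently large, and

$$
p^2qn\ge\log^3n,\qquad 0<\mu_0\le\frac1{nq\log^3n}.\tag{A}
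$$

For the sharp results we also assume that

$$
D\ge2\text{ is fixed},\qquad \Delta^{D-1}=o(n),\qquad \Delta^D\ge n^{1+\gamma_0}\text{ for a fixed }\gamma_0>0.\tag{B}
$$

For example, (B) holds if $\Delta=n^a$ with $1/D<a<1/(D-1)$. Under (B), the inlier graph has diameter $D$ with high probability [1]. "With high probability" means with probability $1-O(1/n)$ in our own statements. The event concerns only the data, so the initial point may depend on the data.

## 3. Main Results

The first theorem holds in every dimension and down to polylogarithmic degrees.

**Theorem 1 (fast linear convergence)** *There are absolute constants $c_*,C_0>0$ such that under (A) the following holds with high probability. If $1-c_*D^{-3/2}\le\rho<1$ and $\mathrm{dist}_\infty(X^0,X^*)\le s$, then*

$$
\mathrm{dist}_\infty(X^k,X^*)\le C_0Ds\,\rho^k\qquad\forall k\ge0.
$$

**Remark 1** By [10, Theorem 2], if $p^2q=\Omega(\log n/n)$, the spectral initialization given there has $\mathrm{dist}_\infty$-error $O\big(\sqrt{\log n/(p^2qn)}\big)$ with high probability. So if $p^4qn\ge\log^8n$, Theorem 1 applies to it with $\mu_0=1/(nq\log^3n)$. ManSGM then reaches accuracy $\epsilon$ in $O(D^{3/2}\log(1/\epsilon))$ iterations, compared with $O((pq)^{-1}\log(1/\epsilon))$ in [10]. The sampling condition of [10] implies ours, since it gives $p^4qn=\Omega(n^{3/7})$.

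Planar rotations tolerate faster decay.

**Theorem 2 (planar rotations)** *Let $d=2$, assume (A) and (B), and fix $\rho\in(2^{-1/D},1)$. With high probability, every $X^0$ with $\mathrm{dist}_\infty(X^0,X^*)\le s/8$ gives*

$$
\mathrm{dist}_\infty(X^k,X^*)\le\frac{s\,\rho^k}{1-\rho}\qquad\forall k\ge0.
$$

The next theorem shows that both results are sharp.

**Theorem 3 (early termination)** *There is an absolute constant $C_*$ with the following property. Assume (A) and (B), and fix $\delta>0$ and $\rho\in(0,1)$. Suppose that either*

*(a) $\rho<2^{-1/D}$, or*

*(b) $d\ge3$ and $\rho\le1-C_*D^{-3/2}$.*

*Then with high probability there is a nonempty open set of initial points with $\mathrm{dist}_\infty(X^0,X^*)\le\delta s$ from which ManSGM converges to a point $X^\infty$ with $\mathrm{dist}_\infty(X^\infty,X^*)\ge c's$. Here $c'>0$ depends only on $\rho$ and $D$.*

**Remark 2** The exponent $3/2$ has a geometric source. Measured in current step lengths, a vertex can be carried to distance of order $D$ from the others. In several dimensions its neighbors can then pull it almost tangentially, so that it returns at speed only $D^{-1/2}$. Keeping up with the shrinking steps requires speed $(1-\rho)D$. In one dimension there is no tangential direction, and the vertex returns at speed $1$.

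**Remark 3** Since $\delta$ is arbitrary, making $\mu_0$ a large constant multiple of its natural value does not prevent failure. For $D=2$, the bound in (a) is $1/\sqrt2\approx0.707$, close to the value observed in [9]. However, Theorem 3 concerns worst-case initial points, and we make no claim that the spectral initial point fails.

## 4. Proofs

Put $\eta=(\log n)^{-1/2}$ and $u(v)=v/|v|$. We repeatedly use

$$
|u(v)-u(v')|\le 2|v-v'|/|v|,\tag{4}
$$

which remains true for $v'=0$ if $u(0)$ is any vector of norm at most one. Neighbors and edges always refer to the inlier graph.

### 4.1 Reduction to a consensus dynamics

Let $e(S)$ be the number of edges between $S$ and $S^c$. For $y\in\mathbb R^n$, let $P_y(S)$ be the number of pairs $(i,j)\in S\times S^c$ with $y_i>y_j$, and let $e_y(S)$ be the number of these pairs that are edges.

**Lemma 1 (inlier graph)** *Put $\kappa=c_0\Delta/\log^2n$ for a small absolute constant $c_0$. With high probability:*

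- *(G1) Every degree lies in $[(1-\eta)\Delta,(1+\eta)\Delta]$.*
- *(G2) For every set $B$, at most $|B|/\kappa$ vertices have more than $\Delta(|B|/n+\eta)$ neighbors in $B$.*
- *(G3) For every $S$, $e(S)\ge\Delta|S||S^c|/(2n)$.*
- *(G4) For all $S$ and $y$, $\big|e(S)/\Delta-|S||S^c|/n\big|\le\eta n$ and $|e_y(S)/\Delta-P_y(S)/n|\le\eta n$.*

*Proof.* We have $\Delta\ge\log^3n$. Items (G1) and (G3) follow from Chernoff's inequality and a union bound. In (G4) there are at most $2^{n+1}n^n$ sets of pairs, each with failure probability $2e^{-c\eta^2n\Delta}$.

If (G2) fails, there are sets $U,B$ with $|U|=t\ge1$ and $|B|\le\kappa t$ such that the total number of neighbors in $B$ of the vertices of $U$ exceeds its mean by $\eta\Delta t$. This number is a sum of independent variables in $[0,2]$ with mean at most $\Delta t$. The event therefore has probability at most $e^{-ct\Delta/\log n}$. There are at most $n^t(n+1)^{\kappa t}$ choices of $(U,B)$, so the union bound closes when $c_0$ is small. ∎

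Put $Z_i=X_iX_i^{*T}$. Exact recovery means that all the $Z_i$ coincide.

**Lemma 2 (local dynamics)** *With high probability, whenever $\max_{i,j}|Z_i^k-Z_j^k|\le r:=p/\log^2n$,*

$$
Z_i^{k+1}=Z_i^k-s\rho^k\Big(\frac1\Delta\sum_{j\sim i}u_{ij}+\varepsilon_i\Big),\qquad|\varepsilon_i|\le\eta/2.\tag{5}
$$

*Here $u_{ij}=-u_{ji}$, $|u_{ij}|\le1$, and $u_{ij}=u(Z_i^k-Z_j^k)$ if $Z_i^k\ne Z_j^k$. For $d=2$, the same recursion holds for the arc-length coordinates $\theta_i^k\in\mathbb R$ of the $Z_i^k$, with $u_{ij}=\mathrm{sgn}(\theta_i^k-\theta_j^k)$ when these differ.*

*Proof.* In the variables $Z$, the residual of a pair is $|Z_i^TZ_j-\tilde O_{ij}|$, where $\tilde O_{ij}=X_i^*Y_{ij}X_j^{*T}$. This matrix is $I$ for inliers and uniform for outliers.

An inlier with $Z_i\ne Z_j$ contributes $\mathcal P_{Z_i}u(Z_i-Z_j)$ to the Riemannian subgradient at $i$. The normal part of $Z_i-Z_j$ has norm at most $|Z_i-Z_j|^2/2$, so this contribution is within $r/2$ of $u(Z_i-Z_j)$. If $Z_i=Z_j$, the contributions at the two ends are $\pm Z_i\,\mathrm{skew}(G)$ with $|G|\le1$.

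An outlier contributes $Z_i\,\mathrm{skew}\,u(I-Z_i^TZ_j\tilde O_{ji})$. By (4), this is within

$$
\xi_{ij}=\min\{2,\,2r/|I-\tilde O_{ji}|\}
$$

of $Z_i\,\mathrm{skew}\,u(I-\tilde O_{ji})$. The matrix $\mathrm{skew}\,u(I-\tilde O_{ji})$ has mean zero, because $\tilde O_{ji}$ and its transpose have the same law. Also $\Pr(|I-\tilde O_{ji}|\le t)=O(t)$, as one sees from the first column. Hence $\mathbb E\xi_{ij}=O(r\log(1/r))=O(r\log n)$.

By Bernstein's inequality and (A), with high probability the total outlier contribution at every vertex has norm

$$
O\big(\sqrt{nq\log n}+nqr\log n+\log n\big)=O(\Delta/\log n).
$$

This bound is uniform over the admissible $Z$, since the sums being estimated do not involve $Z$.

Finally, $\mathrm{qf}(X+\xi)=X+\xi+O(|\xi|^2)$ for small tangent $\xi$, which adds $O(s)$ to $\varepsilon_i$. Altogether $|\varepsilon_i|=O(1/\log n)$.

For $d=2$, the vector $\mathcal P_{Z_i}u(Z_i-Z_j)$ is the unit tangent times $\mathrm{sgn}(\theta_i-\theta_j)(1+O(r^2))$, and the same estimates apply. ∎

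We work from now on on the events of Lemmas 1 and 2. Let $\bar Z^k$ be the mean of the $Z_i^k$, and put $y_i^k=(Z_i^k-\bar Z^k)/(s\rho^k)$. Then $\sum_iy_i^k=0$ and

$$
\tfrac12s\rho^k\max_i|y_i^k|\le\mathrm{dist}_\infty(X^k,X^*)\le2s\rho^k\max_i|y_i^k|.\tag{6}
$$

Since $s\log n\le r$, Lemma 2 applies whenever $\max_i|y_i^k|\le\frac12\log n$. After subtracting the mean, it gives

$$
\rho\,y_i^{k+1}=y_i^k-g_i,\qquad g_i=\frac1\Delta\sum_{j\sim i}u_{ij}+\varepsilon_i',\qquad|\varepsilon_i'|\le\eta,\qquad|g_i|\le1+2\eta.\tag{7}
$$

### 4.2 Proof of Theorem 1

Let $L=C_1D$ for a large absolute constant $C_1$. Choose $c_*$ so that $1-\rho\le L^{-3/2}/24$, and put $\lambda=(\log\Delta)/100$. By (A), $L=o(\log n)$, so $\eta\sqrt L\to0$. Define

$$
V_k=\frac1n\sum_i|y_i^k|^2,\qquad N_k(h)=\#\{i:|y_i^k|>h\}.
$$

We prove by induction that

$$
V_k\le20L,\qquad N_k(h)\le ne^{-\lambda(h-L)}\quad\forall h\in\mathbb R.\tag{8}
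$$

Both bounds hold at $k=0$, since $|y_i^0|\le2$. As $\lambda L>\log n$, (8) implies $\max_i|y_i^k|\le2L$. This justifies (7) at time $k$, and by (6) it also proves the theorem. Assume (8) at time $k$, and write $y=y^k$.

*The second moment.* Applying (G3) to level sets gives

$$
\sum_{\text{edges}}|y_i-y_j|\ge\frac\Delta{2n}\sum_{i<j}|y_i-y_j|
$$

for real-valued $y$. Averaging over one-dimensional projections extends this to vectors. The right side is at least $\frac\Delta4\sum_i|y_i|$, because $y$ is centered. Hence

$$
\sum_i\langle y_i,g_i\rangle\ge\Big(\frac14-\eta\Big)\sum_i|y_i|\ge\frac{nV_k}{10L}.
$$

It follows that $\rho^2V_{k+1}\le(1-\frac1{5L})V_k+2\le20L(1-\frac1{10L})\le20L\rho^2$.

*The tail.* Only $h>L$ needs proof. Put $v=1/(4\sqrt L)$ and $B=\{j:|y_j|>h-4\}$. By Markov's inequality, $|B|\le40n/L$.

Suppose that $|y_i^{k+1}|>h$, and let $t=|y_i|\le2L$. The assumption on $\rho$ gives

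$$
h<|y_i^{k+1}|\le|y_i-g_i|+v.\tag{9}
$$

In particular, $t\ge h-2$. Every $j\notin B$ therefore has $|y_j|\le t-2$, and so

$$
\langle u(y_i-y_j),u(y_i)\rangle\ge\sqrt{1-(t-2)^2/t^2}\ge L^{-1/2}.
$$

Suppose further that $i$ is not one of the exceptional vertices of (G2) for $B$. Then

$$
\langle g_i,u(y_i)\rangle\ge\Big(1-2\eta-\frac{40}L\Big)L^{-1/2}-\frac{40}L-2\eta\ge3v.
$$

Thus $|y_i-g_i|\le t-\langle g_i,u(y_i)\rangle+|g_i|^2/(2t)\le t-2v$, and (9) yields $t>h+v$. We conclude that

$$
N_{k+1}(h)\le N_k(h+v)+N_k(h-4)/\kappa\le ne^{-\lambda(h-L)}\big(e^{-\lambda v}+e^{4\lambda}/\kappa\big).
$$

Here $e^{-\lambda v}\le1-v/2$, while $e^{4\lambda}/\kappa=O((\log n)^{-0.88})\le v/2$. This proves (8) at time $k+1$. ∎

### 4.3 Proof of Theorem 2

We use (7) with the real coordinates $y_i^k=(\theta_i^k-\bar\theta^k)/(s\rho^k)$. Then $|y_i^0|\le1/2$ and $\mathrm{dist}_\infty(X^k,X^*)\le s\rho^k\max_i|y_i^k|$.

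For centered $y\in\mathbb R^n$ and $A\ge0$, write $y(S)=\sum_{i\in S}y_i$ and

$$
\Phi_A(y)=\frac1n\max_S\Big(y(S)-\frac An|S||S^c|\Big)\ge0.
$$

The following lemma is a version, with an error term, of the ordering principle in [3, Lemma 8].

**Lemma 3 (ordering)** *For every $S$, we have $y(S)\le\frac AnP_y(S)+n\Phi_A(y)$.*

*Proof.* Let $S$ be a maximizer of $W(S)=y(S)-\frac AnP_y(S)$ of largest cardinality. Suppose that some $i\notin S$ and $j\in S$ have $y_i\ge y_j$, and choose such a pair with $y_i-y_j$ minimal. Direct counting gives

$$
\begin{aligned}
&W(S\cup\{i\})+W(S\setminus\{j\})-2W(S)\\
&\quad=y_i-y_j-\frac An\Big(\#\{l\notin S:y_j\le y_l<y_i\}+\#\{l\in S:y_j<y_l\le y_i\}\Big).
\end{aligned}
$$

Both counts vanish by minimality, so the right side is nonnegative. The left side is negative by the choice of $S$. Hence no such pair exists. Therefore $P_y(S)=|S||S^c|$ and $W(S)\le n\Phi_A(y)$. ∎

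Put $H_j=\sum_{l=1}^j\rho^{-l}$. The hypothesis $\rho^D>1/2$ is equivalent to $H_D<1/(1-\rho)$. Fix constants $H$, $A_*$ and $\gamma>0$ with

$$
(1+\gamma)H_D<H<A_*<\frac{1-\gamma}{1-\rho}.
$$

We assume $|y_i^l|\le H$ for all $i$ and all $l\le k$, and we prove the same at time $k+1$. This will prove the theorem. The constants below do not depend on $k$.

*Step 1: the bulk.* By antisymmetry and (G4), at any time $l\le k$, with $y=y^l$,

$$
\sum_{i\in S}g_i\ge\frac{2e_y(S)-e(S)}\Delta-\eta n\ge\frac{2P_y(S)-|S||S^c|}n-4\eta n.
$$

Combine this with Lemma 3 and $0\le P_y(S)\le|S||S^c|$. We obtain

$$
\Phi_{A'}(y^{l+1})\le\frac{\Phi_A(y^l)+4\eta}\rho,\qquad A'=\frac{\max\{A-1,1\}}\rho.\tag{10}
$$

The map $A\mapsto A'$ fixes $1/\rho$. Since $A_*<1/(1-\rho)$, it sends $A_*$ to $1/\rho$ in a fixed number $T_1\ge1$ of steps. We claim that

$$
\Phi_{1/\rho}(y^l)\le4H_{T_1}\eta\qquad\forall l\le k.\tag{11}
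$$

For $l\le T_1$, this follows from (10) and $\Phi_{1/\rho}(y^0)=0$. For larger $l$, it suffices by (10) to show $\Phi_{A_*}(y^{l-T_1})=0$, and we may assume (11) at time $l-T_1$.

Put $y=y^{l-T_1}$ and $\sigma=|S|/n$. If $\max\{\sigma,1-\sigma\}\ge H/A_*$, then

$$
y(S)/n\le H\min\{\sigma,1-\sigma\}\le A_*\sigma(1-\sigma).
$$

Otherwise $\sigma(1-\sigma)$ is bounded below, and the bound $y(S)/n\le A_*\sigma(1-\sigma)$ follows from (11), since $A_*>1/\rho$ and $\eta\to0$. This proves the claim.

*Step 2: two counting inequalities.* Now let $N_l(h)=\#\{i:y_i^l>h\}$. For $l\le k$ and $h\ge(1+\gamma)/\rho$, we show that

$$
N_{l+1}(h)\le N_l(\rho h+1-\gamma)+\frac{2n}{\eta\kappa}.\tag{12}
$$

If moreover $N_l(\rho h-1-\gamma)\le\eta n$, we show that

$$
N_{l+1}(h)\le N_l(\rho h+1-\gamma)+\frac{N_l(\rho h-1-\gamma)}\kappa.\tag{13}
$$

Write $y=y^l$. A vertex counted by $N_{l+1}(h)$ satisfies $y_i-g_i>\rho h$. For both inequalities, it suffices to prove $g_i\ge1-\gamma$ for all such vertices apart from the stated number of exceptions.

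For (12), sort the vertices by decreasing $y_i$. Apply (G2) to the whole vertex set and to the initial segments whose sizes are multiples of $\lceil\eta n\rceil$. Let $\sigma_i$ be the fraction of vertices $j$ with $y_j\ge y_i$. Apart from at most $2n/(\eta\kappa)$ exceptions, a vertex $i$ has at most $\Delta(\sigma_i+3\eta)$ neighbors among these, and so

$$
g_i\ge1-2\sigma_i-8\eta.
$$

If $\sigma_i\ge\gamma/4$, then (11) applied to $\{j:y_j\ge y_i\}$ gives $y_i\le(1-\sigma_i)/\rho+O(\eta)$. As $1/\rho\le2$, this implies $y_i-g_i\le1+O(\eta)<\rho h$, so $i$ is not counted. If $\sigma_i<\gamma/4$, then $g_i\ge1-\gamma$.

For (13), put $B=\{j:y_j>\rho h-1-\gamma\}$. Every counted vertex $i$ belongs to $B$. Unless $i$ is exceptional in (G2), it has at most $2\eta\Delta$ neighbors in $B$, and all its other neighbors lie strictly below it. Then $g_i\ge1-6\eta\ge1-\gamma$.

*Step 3: the tail.* Put $M(h)=\max_{l\le k+1}N_l(h)$ and $h_j=(1+\gamma)H_j$, so that $\rho h_{j+1}-1-\gamma=h_j$.

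The map $h\mapsto\rho h+1-\gamma$ increases every $h\in[1,H]$ and carries it above $H$ within a fixed number $T_2$ of steps. Moreover, $N_0(1)=0$ and $N_l(H)=0$ for $l\le k$. Iterating (12), and then (13), backwards in time gives

$$
M(h_1)\le\frac{2T_2n}{\eta\kappa}\le\eta n,\qquad M(h_{j+1})\le\frac{T_2}\kappa M(h_j)\quad(1\le j<D).
$$

By (B), $M(h_D)\le(2n/\eta)(T_2/\kappa)^D<1$. Hence $y_i^{k+1}\le h_D<H$ for every $i$. The same argument applies to $-y$. ∎

### 4.4 Proof of Theorem 3

Grow a breadth-first search tree from vertex $1$ to depth $D-1$. By (G1) and (B), it has $o(n)$ vertices. When a vertex is processed, its edges to undiscovered vertices are still unexposed. By Chernoff's inequality, with high probability:

- every tree vertex of depth less than $D-1$ has $(1-o(1))\Delta$ children;
- every vertex of depth $D-1$ has $(1-o(1))\Delta$ neighbors outside the tree.

By (G1), these account for all but $o(\Delta)$ of the neighbors of each tree vertex.

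We will choose skew-symmetric matrices $a_i$ with $|a_i|\le\delta/2$, equal to zero outside the tree. The initial points are all those with $|Z_i^0-\exp(sa_i)|<\eta s$ for every $i$.

Put $z_i^k=(Z_i^k-I)/s$ and $T=1/(1-\rho)$. Then $z_i^0=a_i+o(1)$. By induction, (5) applies forever, since each $z_i$ travels a total distance of at most $(1+2\eta)T$. In particular the iterates converge. By antisymmetry, the mean of the $z_i^k$ is $o(1)$ uniformly in $k$. By (6), it is therefore enough to keep $|z_1^k|$ bounded away from zero for all large $k$.

**Part (a).** Take a unit skew-symmetric matrix $J$ and a small $\delta'>0$. Put $a_i=-\delta'(D-j)J$ at depth $j$. We claim that a vertex of depth $j$ satisfies

$$
z_i^k=\Big(-\delta'(D-j)+\sum_{l<k}\rho^l\Big)J+o(1)\qquad(0\le k\le D-j).
$$

Indeed, by induction on $k$, at each time $k<D-j$ all but $o(\Delta)$ of its neighbors are at $z_i^k+\delta'J+o(1)$. It therefore moves by $\rho^kJ+o(1)$.

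After time $D$, the root travels at most $(1+o(1))\rho^DT$. Hence

$$
|z_1^k|\ge(1-2\rho^D)T-\delta'D-o(1)\qquad\forall k\ge D.
$$

Since $\rho^D<1/2$, a small $\delta'$ proves (a).

**Part (b).** By enlarging $C_*$ and using (a), we may assume that $D$ exceeds a large absolute constant, that $\rho^D\ge1/2$, and that $T\le c_2D^{3/2}$ for a small absolute constant $c_2$. Since $d\ge3$, we can identify $\mathbb R^3$ isometrically with a subspace of the skew-symmetric matrices.

We construct an exact trajectory on an ideal tree. Its vertices first travel outward together. They then separate into a configuration that contracts very slowly. Finally we show that ManSGM follows this trajectory near the root.

*Step 1: the ideal tree.* Put $K=\sqrt D$ and $R=D/2000$, and define $\phi\in(0,\pi/2)$ by $\sin\phi=K/R$. Take unit vectors $n_1,n_2,n_3$ with $\langle n_1,n_2\rangle=-\cos\phi$ and $n_3\perp n_1,n_2$. Let $\sigma_i$ be the reflection in $n_i^\perp$. For $x\in\mathbb R^3$, write

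$$
(\alpha,\beta,\zeta)=(\langle x,n_1\rangle,\langle x,n_2\rangle,\langle x,n_3\rangle).
$$

Attach weights and isometries to five letters:

| letter $c$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| weight $m_c$ | $7/32$ | $7/32$ | $1/16$ | $1/4$ | $1/4$ |
| isometry $\Gamma_c$ | $\sigma_1$ | $\sigma_1$ | $\sigma_1\sigma_3$ | $\sigma_2$ | $\sigma_2\sigma_3$ |

For a word $w=c_1\cdots c_j$, put $\Gamma_w=\Gamma_{c_1}\cdots\Gamma_{c_j}$. We seek points $x_w^k$, indexed by the words of length at most $D-1$, such that $x_w^k\ne x_{wc}^k$ and

$$
x_w^{k+1}=x_w^k-\rho^k\sum_cm_c\,u(x_w^k-x_{wc}^k)\qquad(|w|<D-1,\ k\ge0).\tag{14}
$$

*Step 2: the outward journey.* Let $x^\circ$ have coordinates $(0,K,10K)$, so that $|x^\circ|\le R+10K\le D/1000$. Let $k_0=\lfloor D/4\rfloor$.

Choose $0<t_0<\dots<t_{k_0}=1$, with $t_0$ tiny and $t_{k+1}-t_k$ proportional to $\rho^k$. Put $\hat x^k=t_kx^\circ$. Since $\rho^k\ge1/2$ in this range, $|\hat x^{k+1}-\hat x^k|\le\rho^k/100$. Also $\sigma_1\hat x^k=\hat x^k$, and

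$$
\Big|\sum_{c\ge3}m_c\,u(\hat x^k-\Gamma_c\hat x^k)\Big|=\Big|\frac{n_3}{16}+\frac{n_2}4+\frac{n_2+10n_3}{4\sqrt{101}}\Big|<0.42.\tag{15}
$$

Let $\epsilon\in(0,1)$ be tiny, and let $\tilde x$ be within $\epsilon$ of $x^\circ$. Set $x_w^{k_0}=\Gamma_w\tilde x$ for all $w$. For $k<k_0$, set $x_\emptyset^k=\hat x^k$ and proceed down the tree, maintaining $|x_w^k-\Gamma_w\hat x^k|\le|w|\epsilon$.

Given the path of $w$, put $x_{wc}^k=\Gamma_{wc}\hat x^k$ for $c\ge3$, and define $v$ by

$$
\frac{x_w^k-x_w^{k+1}}{\rho^k}=\sum_{c\ge3}m_c\,u(x_w^k-x_{wc}^k)+\frac7{16}v.
$$

By (15), continuity, and $0.42+0.01<7/16$, we have $|v|<1$ if $\epsilon$ is small. Hence $v=(v_1+v_2)/2$ for two unit vectors $v_1,v_2$. Put $x_{wc}^k=x_w^k-\epsilon v_c$ for $c=1,2$.

This establishes (14) for $k<k_0$, with $x_w^k\ne x_{wc}^k$. For small $t_0$ and $\epsilon$, we also have $|x_w^0|\le\delta/2$ for all $w$.

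*Step 3: free motion.* For $k\ge k_0$, put $x_w^k=\Gamma_wx^k$, where

$$
x^{k_0}=\tilde x,\qquad x^{k+1}=x^k-\rho^kF(x^k),\qquad F(x)=\sum_cm_c\,u(x-\Gamma_cx).
$$

This solves (14) as long as $\alpha_k\beta_k\ne0$.

On each of the four cones that make up $\{\alpha\beta\neq0\}$, the map $x\mapsto x-\rho^kF(x)$ is analytic. Its Jacobian determinant is not identically zero, because $F'(tx)=F'(x)/t$. Preimages of null sets are therefore null, and we can choose $\tilde x$ so that $\alpha_k\beta_k\ne0$ for all $k\ge k_0$.

Explicitly, $F=F_1n_1+F_2n_2+F_3n_3$, where

$$
F_1=\frac{7\,\mathrm{sgn}\,\alpha}{16}+\frac\alpha{16\sqrt{\alpha^2+\zeta^2}},\qquad
F_2=\frac{\mathrm{sgn}\,\beta}4+\frac\beta{4\sqrt{\beta^2+\zeta^2}},
$$

$$
F_3=\frac\zeta{16\sqrt{\alpha^2+\zeta^2}}+\frac\zeta{4\sqrt{\beta^2+\zeta^2}}.
$$

One step changes $(\alpha,\beta,\zeta)$ by

$$
-\rho^k\,(F_1-F_2\cos\phi,\ \ F_2-F_1\cos\phi,\ \ F_3).\tag{16}
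$$

**Claim.** *There are an absolute constant $\omega>0$ and a time $k_1\in[k_0,D/2]$ such that $\alpha_k,\beta_k\ge\omega K$ for all $k\ge k_1$.*

To prove the claim, consider the convex function

$$
\Psi(a,b)=\tfrac7{16}|a|+\tfrac1{16}\sqrt{a^2+b^2}+\tfrac14|1-a|+\tfrac14\sqrt{(1-a)^2+b^2}.
$$

Its minimizers form the segment $[0,1]\times\{0\}$. Its subgradient flow from $(0,10)$ is unique and converges to a minimizer $(a_\infty,0)$ [2]. The signs of the subgradients show that $0\le a\le1$ along the flow, and that $b>0$ unless the flow has stopped.

Near $(0,0)$ with $b>0$, the first component of every subgradient is at most

$$
-\frac1{16}\Big(1-\frac a{\sqrt{a^2+b^2}}\Big)+O(b^2)\le-\frac{b^2}{32(a^2+b^2)}+O(b^2)<0.
$$

So $a$ increases strictly there, which rules out $a_\infty=0$. Near $(1,0)$ with $b>0$, that component is at least

$$
\frac{b^2}{8((1-a)^2+b^2)}-O(b^2)>0,
$$

which rules out $a_\infty=1$. Put $\omega=\min\{a_\infty,1-a_\infty\}/4>0$.

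Now $\phi^2=O(1/D)$. By (16), the ratio $(\alpha+\beta)/K$ stays at $1+o(1)$ during any $O(K)$ steps after $k_0$, where the limit is $D\to\infty$. During these steps, $(\alpha,\zeta)/K$ follows the subgradient method for $\Psi$, up to vanishing perturbations, with stepsizes $\rho^k/K\in[1/(2K),1/K]$.

The interpolated paths are uniformly Lipschitz. By upper semicontinuity of the subdifferential, every limit path solves the differential inclusion, and hence is the flow above. Consequently, for any fixed $\nu\in(0,1)$ and all large $D$, there is a time $k_1=k_0+O(K)\le D/2$ with

$$
\alpha_{k_1},\beta_{k_1}\in[3\omega K,K],\qquad|\zeta_{k_1}|\le\nu K.
$$

From then on, as long as $\alpha,\beta\in[\omega K,2K]$, the term $F_3$ has the sign of $\zeta$, and

$$
\frac{|\zeta|}{12K}\le|F_3|\le|\zeta|,\qquad|F_1-F_2|\le\frac{\zeta^2}{8\omega^2K^2}.
$$

Thus $|\zeta_k|$ is nonincreasing and $\sum_{k\ge k_1}\rho^k|\zeta_k|\le12\nu K^2$. By (16), each of $\alpha,\beta$ changes in total by at most

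$$
\frac{3\nu^2K}{2\omega^2}+\frac{T\phi^2}4\le\Big(\frac{3\nu^2}{2\omega^2}+4\cdot10^6c_2\Big)K\le\omega K,
$$

provided $\nu$ and $c_2$ are small absolute constants. So $\alpha$ and $\beta$ never leave $[\omega K,2K]$, and the claim follows.

Let $\ell_k=\min_{w,c}|x_w^k-x_{wc}^k|$, which is positive for every $k$. Since $|n_1+n_2|\le\phi\le2K/R$, the claim gives

$$
\ell_k\ge2\omega K,\qquad|x^k|\ge\frac{\alpha_k+\beta_k}{|n_1+n_2|}\ge\omega R\qquad(k\ge k_1).\tag{17}
$$

*Step 4: transfer to the random graph.* Label the root of the search tree by the empty word. Split the children of a vertex labeled $w$ into five groups with proportions $m_c$, up to rounding, and label these groups $wc$. Put $a_i=x_{w(i)}^0$.

Let $E_j^k$ be the limit superior, as $n\to\infty$, of the largest error $|z_i^k-x_{w(i)}^k|$ among vertices of depth at most $j$. Here the supremum also runs over all admissible data, initial points and subgradient choices. By (4), (5) and (14),

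$$
E_j^0=0,\qquad E_j^{k+1}\le E_j^k+\frac{4\rho^k}{\ell_k}E_{j+1}^k\quad(j\le D-2).\tag{18}
$$

Hence $E_j^k=0$ whenever $j+k\le D-1$. In particular, $E_N^{k_1}=0$ for $N=D-1-k_1\ge D/3$.

Both systems move by at most $(1+o(1))\rho^k$ per step, so $E_N^k\le2T$ for all $k$. Put $\Lambda_k=\sum_{l=k_1}^{k-1}4\rho^l/\ell_l$. Induction on $m$ in (18) gives

$$
E_{N-m}^k\le2T\,\Lambda_k^m/m!\qquad(k\ge k_1,\ 0\le m\le N).
$$

By (17), $\Lambda_k\le2T/(\omega K)\le2c_2D/\omega\le N/e^2$ when $c_2$ is small. Therefore $E_0^k\le2Te^{-N}\le1$ for all $k\ge k_1$.

Finally, fix $k_2\ge k_1$ with $\rho^{k_2}T\le1$. For large $n$, (17) gives $|z_1^{k_2}|\ge\omega R-2$. Afterwards the root travels a distance of at most $2$. Thus $|z_1^k|\ge\omega R-4\ge1$ for all $k\ge k_2$, which proves (b). ∎

## References

[1] B. Bollobás. The diameter of random graphs. *Transactions of the AMS*, 267:41–52, 1981.

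[2] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[3] A. Carlotti and R. Herrman. Uniform bounds for non-negativity of the diffusion game. arXiv:1805.05932, 2018.

[4] D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette. Subgradient methods for sharp weakly convex functions. *Journal of Optimization Theory and Applications*, 179:962–982, 2018.

[5] C. Duffy, T. F. Lidbetter, M. E. Messinger, and R. J. Nowakowski. A variation on chip-firing: the diffusion game. *Discrete Mathematics & Theoretical Computer Science*, 20(1), 2018.

[6] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13:329–347, 1977.

[7] X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, and A. M.-C. So. Nonsmooth optimization over Stiefel manifold: Riemannian subgradient methods. arXiv:1911.05047, 2019.

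[8] J. Long and B. Narayanan. Diffusion on graphs is eventually periodic. arXiv:1704.04295, 2017.

[9] H. Liu, Z. Deng, X. Li, S. Chen, and A. M.-C. So. Nonconvex robust synchronization of rotations.

[10] H. Liu, X. Li, and A. M.-C. So. ReSync: Riemannian subgradient-based robust rotation synchronization. arXiv:2305.15136, 2023.

[11] L. Wang and A. Singer. Exact and stable recovery of rotations for robust synchronization. *Information and Inference*, 2(2):145–193, 2013.
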